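\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent\textbf{#1}}
\newcommand{\rf}{\par\vspace{2mm}\noindent}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf Confidence bands for a regression function with missing, censored or grouped responses and an arbitrary unknown mechanism}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that a response is observed only through an interval that contains it, and that the interval is produced by coarsening at random. Missing, censored, rounded and bracketed responses are special cases, and they may occur together in one sample. We construct a confidence band for the regression function on a real covariate whose coverage is asymptotically exact, uniformly over all mechanisms under which the probability of an exact observation is bounded below. The mechanism is not modelled. Neither it nor the design density needs to be continuous, and the response needs no density. For each fixed distribution the maximal deviation obeys the Gumbel law known for complete data, with the same constants, and the width of the band is governed by the information bound for a known mechanism. The proof reduces the problem to Gaussian regression. Its main step is a linear representation of Turnbull's estimator with a remainder of order $1/n$, up to logarithms, for every distribution and every such mechanism. We also show that no shrinking band of this generality exists if two-point sets are allowed as well as intervals.
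\end{abstract}

\section{Introduction}
A simultaneous confidence band allows one to judge a regression curve as a whole. The classical way to calibrate such a band is to find the limit law of the maximal studentized deviation of a kernel estimator. This method was introduced for densities by Bickel and Rosenblatt (1973) and carried over to regression by Johnston (1982) and Liero (1982). Sun and Loader (1994) used a related calibration based on the length of a curve on a sphere.

\vspace{3mm}\noindent
For incomplete data, the theory has been developed one observation scheme at a time. Al-Sharadqah and Mojirsheibani (2018) extended Liero's theorem to responses missing at random with an unknown, twice differentiable selection probability. They used inverse probability weights, and added artificial noise to give the weighted response a density. Cai et al.\ (2020) treated missing covariates under a parametric selection model. For right censoring, Li and Van Keilegom (2002) gave bands for a conditional survival function, and Maillot and Viallon (2007) obtained regression bands from uniform laws of the logarithm. Dehghan and Duchesne (2011) proposed a kernel estimator for interval-censored responses. Ch\'erief-Abdellatif and N\"af (2026) and Zou et al.\ (2026) allow general missing at random mechanisms, but their subject is the rate of density estimation.

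\vspace{3mm}\noindent
Actual samples often contain several kinds of incompleteness. In an income survey, some people give an exact figure, some round it, some give a bracket or a lower bound, and some refuse. The frequencies of these answers can change abruptly with the covariate. In each case one observes the covariate $X\in\R$ and an interval $C$ containing the response $Y$. An exact response is $C=\{Y\}$ and a missing response is $C=\R$. Our aim is a band for
\[
m(x)=E[g(Y)\mid X=x],\qquad x\in[0,1],
\]
from independent copies $(X_1,C_1),\dots,(X_n,C_n)$ of $(X,C)$. Here $g$ is a known function of total variation at most one. After rescaling, this covers the mean of a bounded response, a restricted mean survival time, and a survival probability. We ask the question of Al-Sharadqah and Mojirsheibani for all these observation schemes at once, and we take an unknown mechanism to be one with no regularity at all.

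\vspace{3mm}\noindent
Our procedure computes the estimator of Turnbull (1976) in very narrow bins of the covariate and smooths the results. Brown et al.\ (2008) used this device with bin medians. Smoothing averages out the noise of the bin estimates but not their bias, so the device requires second-order control of Turnbull's estimator, uniformly over all the distributions and mechanisms that can occur in a bin. First-order limit theorems are known for particular schemes, such as double censoring (Gu and Zhang 1993) and partly interval-censored data (Huang 1999). A remainder of order nearly $1/n$ is known for the Kaplan--Meier estimator (Major and Rejt\H{o} 1988), which has an explicit formula. We know of no such result for general interval observations, and of no regression band in this generality.

\vspace{3mm}\noindent
Section 2 defines the estimator and states the main result, Theorem \ref{main}, followed by the two approximation theorems behind it. Section 3 gives examples and shows that two of the assumptions cannot be removed. The proofs of the theorems are in the Appendix.

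\section{Main results}
\subsection{Preliminaries and background tools}
Intervals may be bounded or unbounded, and each end may be open or closed. For a signed measure $D$ on $\R$ put $\|D\|=\sup_J|D(J)|$, where $J$ runs over intervals.

Fix $p_0\in(0,1)$. A \emph{mechanism} is a measure $G$ on the set of nondegenerate intervals such that
\begin{equation}\label{mech}
G\{C:y\in C\}\le 1-p_0\qquad\text{for all }y\in\R .
\end{equation}
Its total mass may be infinite. Given $Y=y$, a nondegenerate interval is reported according to the measure $1\{y\in C\}\,G(dC)$, and $\{y\}$ is reported with the remaining probability. This is coarsening at random (Heitjan and Rubin 1991; Gill et al.\ 1997), with probability at least $p_0$ of an exact observation. We write $P_{F,G}$ for the resulting law when $Y\sim F$. On nondegenerate intervals, $C$ has law $F(C)G(dC)$. The conditional law of $Y$ given $C$ is $F(\cdot\mid C)$, where conditioning any law on $\{y\}$ is understood to give the point mass at $y$.

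The information bound for estimating $\int g\,dF$ is
\begin{equation}\label{bound}
\sigma^2(F,G)=\sup_\psi\Big\{2\Cov\big(g(Y),\psi(Y)\big)-\Var\big(E[\psi(Y)\mid C]\big)\Big\},
\end{equation}
where $\psi$ runs over bounded functions and the moments are taken under $P_{F,G}$. Maximizing over multiples of a centered $\psi$ gives the Cram\'er--Rao bound of the submodel $(1+\theta\psi)\,dF$, in which $G$ is known. The choice $\psi=g$ shows that $\sigma^2(F,G)\ge\Var g(Y)$.

A law $\widehat F$ is \emph{self-consistent} for $C_1,\dots,C_N$ if $\widehat F(C_i)>0$ for all $i$ and
\begin{equation}\label{sc}
\widehat F=\frac1N\sum_{i=1}^N\widehat F(\cdot\mid C_i).
\end{equation}
A maximizer of $\prod_iH(C_i)$ over laws $H$ exists and is self-consistent (Turnbull 1976). Our results hold for every solution of (\ref{sc}).

Let $I$ be a compact interval containing $[0,1]$ in its interior, and let $F_x$ be the law of $Y$ given $X=x$. Fix $L\ge1$, $\gamma\in(0,1]$ and $\kappa\ge\gamma$.

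\head{Assumption (A).} For $x\in I$, the law of $(Y,C)$ given $X=x$ is $P_{F_x,G_x}$, where $G_x$ is a mechanism depending measurably on $x$.

\head{Assumption (B).} On $I$, the covariate has a density $f$ with $1/L\le f\le L$.

\head{Assumption (C).} $\|F_x-F_{x'}\|\le L|x-x'|^\gamma$ for $x,x'\in I$.

\head{Assumption (D).} On $I$ we have $\Var(g(Y)\mid X=x)\ge1/L$ and $|m^{(k)}(x)-m^{(k)}(x')|\le L|x-x'|^{\kappa-k}$, where $k=\lceil\kappa\rceil-1$.

\head{Assumption (E).} The kernel $K$ is Lipschitz on $\R$ and has compact support. Also $\int K=1$, and $\int u^jK(u)\,du=0$ for integers $1\le j<\kappa$.

\vspace{3mm}\noindent
Let $\mathcal M$ be the class of all laws satisfying (A)--(D). For a bandwidth $h_n=n^{-\delta}$, the constants in Liero's complete-data theorem for such a kernel are
\[
c_K=\int K^2,\qquad C_2=\frac{1}{2c_K}\int (K')^2,\qquad
d_n=\sqrt{2\delta\log n}+\frac{\log\{C_2/(2\pi^2)\}}{2\sqrt{2\delta\log n}} .
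\]

\subsection{The proposed estimator}
Put $\lambda_n=n^{-1/(1+\gamma)}$ and consider the bins $B_j=[j\lambda_n,(j+1)\lambda_n)$ contained in $I$. Let $\widehat F_j$ be any measurably chosen self-consistent law for $\{C_i:X_i\in B_j\}$, and put $T_j=\int g\,d\widehat F_j$. For an empty bin put $T_j=0$. Our estimator is the Gasser--M\"uller (1979) smoother of these values:
\[
\widehat m_n(x)=\sum_jw_j(x)T_j,\qquad w_j(x)=\frac1{h_n}\int_{B_j}K\Big(\frac{x-u}{h_n}\Big)du .
\]
Variances are estimated from differences, as in Rice (1984). With $\widehat v_j=(T_{j+1}-T_j)^2/2$, let
\begin{equation}\label{V}
\widehat V_0=\sum_jw_j^2\,\widehat v_j,\qquad
\widehat V_1=\sum_jw_jw_j'\,\widehat v_j,\qquad
\widehat V_2=\sum_j(w_j')^2\,\widehat v_j ,
\end{equation}
and define
\begin{equation}\label{len}
\widehat{\mathcal L}_n=\int_0^1\frac{(\widehat V_0\widehat V_2-\widehat V_1^2)^{1/2}}{\widehat V_0}\,dx,\qquad
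M_n=\sup_{x\in[0,1]}\frac{|\widehat m_n(x)-m(x)|}{\widehat V_0(x)^{1/2}} .
\end{equation}
These quantities are well defined with probability tending to one.

\begin{thm}\label{main}
Suppose that (E) holds and that $h_n=n^{-\delta}$, where
\begin{equation}\label{range}
\max\Big\{\frac1{2\kappa+1},\ \frac{1-\gamma}{1+\gamma}\Big\}<\delta<\frac1{1+\gamma}.
\end{equation}
{\rm(i)} For every $y\in\R$,
\[
\sup_{P\in\mathcal M}\left|P\Big\{\tfrac12M_n^2-\log\frac{\widehat{\mathcal L}_n}{2\pi}\le y\Big\}-\exp(-2e^{-y})\right|\longrightarrow0 .
\]
{\rm(ii)} For every fixed $P\in\mathcal M$ and every $y\in\R$,
\[
P\Big\{\sqrt{2\delta\log n}\,(M_n-d_n)\le y\Big\}\longrightarrow\exp(-2e^{-y}).
\]
{\rm(iii)} For every fixed $P\in\mathcal M$ and almost every $x\in[0,1]$,
\[
nh_n\widehat V_0(x)\longrightarrow c_K\,\frac{\sigma^2(F_x,G_x)}{f(x)}\qquad\text{in probability.}
\]
\end{thm}
Let $y_\alpha$ solve $\exp(-2e^{-y})=1-\alpha$. By part (i), the band
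\begin{equation}\label{band}
\widehat m_n(x)\pm\widehat V_0(x)^{1/2}\Big(2\log\frac{\widehat{\mathcal L}_n}{2\pi}+2y_\alpha\Big)^{1/2},\qquad x\in[0,1],
\end{equation}
has coverage tending to $1-\alpha$ uniformly over $\mathcal M$. This includes sequences of mechanisms that oscillate on the scale of the bandwidth or of the bins. By part (ii), for a fixed law one may use the classical critical value $d_n+y_\alpha/\sqrt{2\delta\log n}$ instead. By part (iii), the conditional variance in the complete-data band is replaced by the information bound (\ref{bound}).

\begin{rem}\rm
For $\gamma=1$, condition (\ref{range}) reads $1/(2\kappa+1)<\delta<1/2$. The lower limit is the usual undersmoothing condition, whatever the order $\kappa$. Thus the width of (\ref{band}) can be brought within an arbitrarily small power of $n$ of the complete-data minimax rate $(\log n/n)^{\kappa/(2\kappa+1)}$ of Stone (1982). Higher-order smoothness is required of $m$ alone.
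\end{rem}

\subsection{Two approximation theorems}
The next result shows that the $T_j$ behave like the responses of a Gaussian regression with equally spaced design.

\begin{thm}\label{gauss}
There is a constant $c$, depending only on the constants defining $\mathcal M$, such that the following holds for all $n\ge c$ and $P\in\mathcal M$. There are numbers $v_j$ with $1/c\le n\lambda_nv_j\le c$ and, on an extension of the probability space, independent $N(0,1)$ variables $\xi_j$ such that, with probability at least $1-c/n$,
\[
\max_j\sup_{x\in B_j}\big|T_j-m(x)-v_j^{1/2}\xi_j\big|\le c\,\frac{\log^9n}{n\lambda_n}.
\]
\end{thm}
For $\gamma=1$ the noise has order $n^{-1/4}$, while the error has order $n^{-1/2}\log^9n$. Theorem \ref{gauss} is obtained by applying the following result in each bin. The parameter $\beta$ is needed because data pooled over a bin are in general no longer coarsened at random.

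\begin{thm}\label{rep}
Let $(X_i,Y_i,C_i)$, $1\le i\le N$, be independent copies of $(X,Y,C)$, with $N\ge3$. Suppose that $(Y,C)$ has law $P_{F_x,G_x}$ given $X=x$, where each $G_x$ is a mechanism. Put $F=EF_X$ and $G=EG_X$, and suppose that $\|F_X-F\|\le\beta$ almost surely.

For each $g$ of total variation at most one there is a function $\psi_g$, with $\int\psi_g\,dF=0$ and total variation at most $2p_0^{-2}$, such that $\varphi_g(C)=\int\psi_g\,dF(\cdot\mid C)$ has the following properties. The constant $c$ depends only on $p_0$.

\noindent{\rm(i)} $|E\varphi_g(C)|+|\Var\varphi_g(C)-\sigma^2(F,G)|\le c\beta$.

\noindent{\rm(ii)} For every $\tau>0$, with probability at least $1-e^{-\tau}$, all self-consistent $\widehat F$ and all such $g$ satisfy
\[
\left|\int g\,d(\widehat F-F)-\frac1N\sum_{i=1}^N\varphi_g(C_i)\right|\le c\,(\log N)^8\Big(\frac{\tau+\log N}{N}+\beta\Big).
\]
\end{thm}
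Without covariates $\beta=0$, and the remainder is then $O(N^{-1}\log^9N)$ almost surely. No condition is imposed on $F$, and none beyond (\ref{mech}) on $G$.

\section{Examples and counterexamples}
\head{Missing responses.} Let $Y\in[0,1]$ and $g(y)=y$ on $[0,1]$. Let $G_x$ put mass $1-p(x)$ on $C=\R$. Then $T_j$ is the mean of the complete cases in $B_j$, and
\[
\sigma^2(F_x,G_x)=\sigma_0^2(x)/p(x),\qquad \sigma_0^2(x)=\Var(Y\mid X=x).
\]
The corresponding factor in the band of Al-Sharadqah and Mojirsheibani (2018) is
\[
\frac{\sigma_0^2(x)}{p(x)}+m^2(x)\frac{1-p(x)}{p(x)}+E\epsilon^2 ,
\]
where $\epsilon$ is their artificial noise. For the same kernel and bandwidth, (\ref{band}) is therefore asymptotically narrower. With $\kappa=2$ and $\gamma=1$, their range $1/5<\delta<1/3$ becomes $1/5<\delta<1/2$. The functions $p$ and $f$ need only be measurable, and $Y$ may be discrete.

\head{Censored and grouped responses.} Take a random partition of the line into points and intervals, independent of $Y$ given $X$, and report the cell containing $Y$. Then (A) holds provided that, given $X$, each $y$ is a cell by itself with probability at least $p_0$. The measure $G_x$ is the intensity of the nondegenerate cells. If $Y$ has a known interval of possible values, we intersect the cells with it, so the condition is needed only there. This construction gives right, left, double and middle censoring, partial interval censoring with any number of inspections, and rounding of some responses to random grids. Mixtures of mechanisms are again mechanisms. For right censoring at $U$, one replaces $Y$ by $\min(Y,t_0)$ and requires $P(U\ge t_0\mid X)\ge p_0$.

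\vspace{3mm}\noindent
One might hope that smoothness of $m$ alone would suffice, or that intervals could be replaced by general sets. Both extensions fail, by the mixing argument of Robins and Ritov (1997).

\begin{prop}
Let $p_0\le1/4$ and let $L$ be large. Enlarge $\mathcal M$ either by deleting (C), or by allowing the mechanisms to charge two-point sets. For a suitable $g$, the enlarged class contains a law $P_0$ with the following property. For every $n$, a band with coverage at least $1-\alpha$ over the class has width at least $1/28$ everywhere, with $P_0$-probability at least $1-2\alpha$.
\end{prop}
\emph{Proof.} Let $X$ be uniform on $I$. For the first case let $Y\in\{0,1,2\}$ and $g(y)=y/2$ on $[0,2]$, and let $G_x$ put mass $q$ on $(1/2,\infty)$. Split $I$ into $k$ equal cells. On each cell choose, by a fair coin, either $F_x=(\frac12,0,\frac12)$ with $q=0$, or $F_x=(\frac14,\frac12,\frac14)$ with $q=\frac12$. In all cases $m\equiv1/2$. Averaged over the coin, the reports $\{0\},\{1\},\{2\},(1/2,\infty)$ have probabilities $(6,2,5,3)/16$. The same probabilities arise under the law $P_0$ with $F_x\equiv(21,10,25)/56$ and $q\equiv3/10$, for which $m\equiv15/28$. Unless two covariates share a cell, the averaged sample has the same conditional law as under $P_0$. The total variation distance is thus at most $n^2/k$. Letting $k\to\infty$, we see that under $P_0$ the band covers both constants with probability at least $1-2\alpha$.

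For the second case let $Y=B+U$ be independent of $X$, where $U$ is uniform on $[0,1)$ and $B\in\{0,1\}$, and let $g(y)=1\{y\ge1\}$. Report $\{Y\}$ with probability $q(U)$, and $\{U,U+1\}$ otherwise. On each of $k$ equal cells of $[0,1)$ let $q(U)=P(B=1\mid U)$ be $1/4$ or $3/4$, by a fair coin. As $k\to\infty$, the constant $m$ tends to $1/2$ in probability. The averaged sample law tends in total variation to that with $q\equiv1/2$ and $P(B=1\mid U)\equiv5/8$. The conclusion follows in the same way.\hfill$\Box$

\section{Concluding remarks}
A single band is asymptotically exact for all interval mechanisms satisfying (\ref{mech}). Computing it requires only Turnbull's estimator and kernel smoothing. The influence function $\varphi_g$ generally has no closed form, but it is never evaluated.

Condition (\ref{mech}) excludes designs with no exact observations, such as current status data. We have treated one covariate and a deterministic, undersmoothed bandwidth. We have not optimized the powers of the logarithm or the restriction involving $\gamma$ in (\ref{range}), and we make no claim about coverage in small samples.

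\section{Appendix: Proofs}
We write $p=p_0$. In Sections 5.1 and 5.2, the constants in $\lesssim$ and $O(\cdot)$ depend only on $p$.

A \emph{cut} is one of the sets $\emptyset$, $(-\infty,t)$, $(-\infty,t]$ or $\R$. Cuts are totally ordered by inclusion. Every nonempty interval is $C=r\setminus l$ for unique cuts $l<r$. Let
\[
S_s=\{C:l<s<r\}
\]
be the set of intervals split by the cut $s$. Its members are nondegenerate and contain the endpoint of $s$, so
\begin{equation}\label{flux}
G(S_s)\le1-p .
\end{equation}
An interval outside $S_s$ is either contained in $s$ or disjoint from it.

\subsection{Two lemmas}
\begin{lem}\label{inv}
Let $Z\subset[0,1]$ be compact and contain $0$ and $1$. Let $\Lambda$ be a measure on $\{(a,b)\in Z^2:a<b\}$ with $\Lambda\{a<z<b\}\le1-p$ for all $z\in[0,1]$. For bounded Borel $\Phi$ on $Z$ put $\T\Phi(z)=\Phi(z)-\int e_\Phi(z;a,b)\,d\Lambda$, where
\[
e_\Phi(z;a,b)=1\{a<z<b\}\Big[\Phi(z)-\frac{b-z}{b-a}\Phi(a)-\frac{z-a}{b-a}\Phi(b)\Big].
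\]
For each finite signed measure $\rho$ on $Z$ with $\rho(Z)=0$, there is a signed measure $\mu$ with $\mu(Z)=0$ such that
\begin{equation}\label{dual}
\int\Phi\,d\rho=\int\T\Phi\,d\mu\quad\text{for all }\Phi,\qquad|\mu|(Z)\le p^{-2}|\rho|(Z).
\end{equation}
If $\rho=\delta_{z_2}-\delta_{z_1}$, then $\mu$ can be chosen so that also
\begin{equation}\label{half}
\int|z-z_1|^{1/2}\,d|\mu|\le2p^{-3}|z_2-z_1|^{1/2}.
\end{equation}
\end{lem}
\emph{Proof.} In Steps 1--3 the set $Z$ is finite. We extend functions on $Z$ to $\R$, linearly between neighbouring points and by constants outside $[0,1]$. Then $\Phi''$ is a signed measure on $Z$ of total mass zero, whose atoms are the jumps of the slope.

\head{STEP 1. Random interpolation.} Regard $(a,b)$ as an edge of weight $\Lambda\{(a,b)\}$. Add weight to edges between neighbours until every gap of $Z$ is covered by total weight exactly $1-p$. This does not change $\T$. The weight entering an interior point now equals the weight leaving it. Walk from $0$ to $1$, choosing each outgoing edge with probability proportional to its weight. By induction from the left, each edge is used with probability equal to its weight divided by $1-p$.

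Let $\omega$ be the set of visited points with probability $1-p$, and let $\omega=Z$ with probability $p$. If $\Pi_\omega$ denotes linear interpolation at the points of $\omega$, then
\[
\T=E\,\Pi_\omega,\qquad P(\omega=Z)\ge p .
\]
Integration by parts gives $\int\Pi_\omega\Phi\,d\Psi''=-\int(\Pi_\omega\Phi)'(\Pi_\omega\Psi)'\,dz=\int\Phi\,d(\Pi_\omega\Psi)''$. Hence
\begin{equation}\label{sym}
\int\T\Phi\,d\Psi''=\int\Phi\,d(\T\Psi)'' .
\end{equation}

\head{STEP 2. Comparing two independent interpolations.} Let $\omega'$ be an independent copy of $\omega$. Given $\Psi$, put $U=\Pi_\omega\Psi-\Pi_{\omega'}\Psi$ and $W=E|U|$. The role of $W$ resembles that of the interaction functional of Glimm (1965). It is piecewise linear and vanishes outside $(0,1)$. We claim that, as measures,
\begin{equation}\label{key}
p^2|\Psi''|\le|(\T\Psi)''|+\tfrac12W'' .
\end{equation}
Between the points of $Z$ the function $|U|$ is convex, so it suffices to check the atoms at $z\in Z$. Put
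\[
k_\omega=(\Pi_\omega\Psi)''\{z\},\qquad k=\Psi''\{z\},\qquad\bar k=Ek_\omega=(\T\Psi)''\{z\},\qquad q=P(z\in\omega)\ge p .
\]
If $U(z)\ne0$, the slope of $|U|$ jumps by $\sgn(U(z))(k_\omega-k_{\omega'})$. If $U(z)=0$, it jumps by $|U'(z+)|+|U'(z-)|\ge|k_\omega-k_{\omega'}|$. The second case occurs whenever $z\in\omega\cap\omega'$. With $\sgn0=0$, it follows that
\[
W''\{z\}\ge E\big[\sgn(U(z))(k_\omega-k_{\omega'})\big]+E\big[1\{z\in\omega\cap\omega'\}|k_\omega-k_{\omega'}|\big].
\]
If $k_\omega\ne0$, then $z\in\omega$ and $\Pi_\omega\Psi(z)=\Psi(z)$. By symmetry and independence, the first term equals
\[
2\bar k\,E\sgn\big(\Psi(z)-\Pi_{\omega'}\Psi(z)\big)\ge-2(1-q)|\bar k| .
\]
In the second term keep only the outcomes in which exactly one of $\omega,\omega'$ equals $Z$. This gives the lower bound
\[
2p\,E\big[1\{z\in\omega\}|k_\omega-k|\big]\ge2p\,|\bar k-qk|\ge2pq|k|-2p|\bar k| .
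\]
Since $q\ge p$, the sum of the two bounds is at least $2p^2|k|-2|\bar k|$. This proves (\ref{key}).

\head{STEP 3. The finite case.} Since $W''$ has total mass zero, (\ref{key}) gives
\[
|\Psi''|(Z)\le p^{-2}|(\T\Psi)''|(Z).
\]
As $\T$ fixes constants, it is injective and hence bijective. Choose $\Psi_0$ with $\Psi_0''=\rho$, solve $\T\Psi=\Psi_0$, and put $\mu=\Psi''$. Then (\ref{dual}) follows from (\ref{sym}). Applied to differences of point masses, (\ref{dual}) shows that $\operatorname{osc}\Phi\le p^{-2}\operatorname{osc}\T\Phi$ for every $\Phi$, where $\operatorname{osc}=\max-\min$.

Now let $\rho=\delta_{z_2}-\delta_{z_1}$ and $d=|z_2-z_1|$. Then $\operatorname{osc}\Psi_0=d$, so $W\le\operatorname{osc}\Psi\le p^{-2}d$. Integrating $|z-z_1|$ against (\ref{key}) gives
\[
p^2\int|z-z_1|\,d|\mu|\le d+W(z_1)\le2p^{-2}d .
\]
Together with $|\mu|(Z)\le2p^{-2}$ and the Cauchy--Schwarz inequality, this yields (\ref{half}).

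\head{STEP 4. The general case.} Choose a finite $Z_\varepsilon\subset Z$ that meets $(z-\varepsilon,z]$ for every $z\in Z$ and contains $0$, $1$ and, if relevant, $z_1$ and $z_2$. Round points down to $Z_\varepsilon$. Let $\rho_\varepsilon$ and $\Lambda_\varepsilon$ be the images of $\rho$ and $\Lambda$, with degenerate pairs discarded. A rounded pair covers the gap ending at $z\in Z_\varepsilon$ exactly when $a<z\le b$. By Fatou's lemma these pairs have mass at most $1-p$. Step 3 therefore applies and gives measures $\mu_\varepsilon$. Let $\mu$ be a weak-star limit along a sequence $\varepsilon\to0$. The bounds in (\ref{dual}) and (\ref{half}) pass to the limit, and $\mu(Z)=0$.

If $\Phi$ is continuous, then $e_\Phi$ is uniformly continuous on $\{(z,a,b)\in Z^3:a\le b\}$. At each $z$ only pairs of total mass at most one contribute. Hence $\T\Phi$ is continuous and $\max_{Z_\varepsilon}|\T_\varepsilon\Phi-\T\Phi|\to0$. This proves the identity in (\ref{dual}) for continuous $\Phi$. Since $\T$ is a Markov kernel, both sides are integrals of $\Phi$ against finite signed measures. The identity thus extends to bounded Borel $\Phi$.\hfill$\Box$

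\vspace{3mm}\noindent
Given a law $H$ and a mechanism $G$, take $Z=\{H(s):s\text{ a cut}\}$, which is compact. Let $\Lambda$ be the image under $C\mapsto(H(l),H(r))$ of $G$ restricted to $\{H(C)>0\}$. If $H(l)<z<H(r)$, then $C$ contains the $z$-quantile of $H$. So Lemma \ref{inv} applies, and we denote its operator by $\T_H$. If $D$ is a signed measure with $D(s)=\Phi(H(s))$ for all cuts $s$, then
\begin{equation}\label{TH}
\T_H\Phi(H(s))=D(s)-\int_{S_s\cap\{H(C)>0\}}\big[D(C\cap s)-H(s\mid C)D(C)\big]\,G(dC).
\end{equation}

Now fix $F$ and put $P=P_{F,G}$. The union of all nondegenerate $F$-null intervals is a countable union of such intervals, and so is $F$-null. Removing these intervals from $G$ does not change $P$, and we do so from now on. For nondegenerate $C$ with $H(C)=0<F(C)$ we set $H(\cdot\mid C)=F(\cdot\mid C)$.

\begin{lem}\label{stab}
Let $H$ be any law, and put $D=H-F$ and $R=H-\int H(\cdot\mid C)\,P(dC)$. Then
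\begin{equation}\label{id}
R(s)=D(s)-\int_{S_s}\big[D(C\cap s)-H(s\mid C)D(C)\big]\,G(dC).
\end{equation}
If $A,B\ge0$ and $|R(J)|\le A+B\sqrt{H(J)}$ for all intervals $J$, then
\[
|D(J)|\le2p^{-2}A+2p^{-3}B\sqrt{H(J)}\qquad\text{for all intervals }J.
\]
\end{lem}
\emph{Proof.} We have $\int F(s\mid C)\,dP=F(s)$, and $H(s\mid C)=F(s\mid C)$ outside $S_s$. On $S_s$,
\[
F(C)\{H(s\mid C)-F(s\mid C)\}=D(C\cap s)-H(s\mid C)D(C).
\]
This proves (\ref{id}), which is a form of the identity of van der Laan (1995).

Suppose first that $H\ge\varepsilon F$ for some $\varepsilon>0$. Then $D(s)=\Phi(H(s))$ for a Lipschitz function $\Phi$, and $R(s)=\T_H\Phi(H(s))$ by (\ref{TH}). For $J=r\setminus l$, Lemma \ref{inv} with $z_1=H(l)$ and $z_2=H(r)$ gives
\[
|D(J)|=\Big|\int\{\T_H\Phi(z)-\T_H\Phi(z_1)\}\,d\mu\Big|\le\int\big(A+B|z-z_1|^{1/2}\big)\,d|\mu| ,
\]
and the claim follows. In general, apply this to $H_\varepsilon=(1-\varepsilon)H+\varepsilon F$. By our convention, $H_\varepsilon(\cdot\mid C)\to H(\cdot\mid C)$ in total variation for $P$-almost every $C$. Hence $R_\varepsilon\to R$ in total variation. Since $H\le H_\varepsilon/(1-\varepsilon)$, we may let $\varepsilon\to0$.\hfill$\Box$

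\subsection{Proof of Theorem \ref{rep}}
Let $P=P_{F,G}$, let $\bar P$ be the actual law of $C$, and let $P_N$ be the empirical law. Put $\nu=P_N-P$. Since $F$ is the marginal law of $Y$, we may also remove the $F$-null intervals from every $G_x$.

\head{STEP 1. A good event.} Suppose that $k(C)\in[0,1]$, with $k(C)=1$ when $C\subset s$ and $k(C)=0$ when $C\cap s=\emptyset$. Its mean under $P_{F_x,G_x}$ is
\[
F_x(s)+\int_{S_s}\big\{k(C)F_x(C\setminus s)-(1-k(C))F_x(C\cap s)\big\}\,G_x(dC).
\]
Average over $x$ and compare with the same formula for $(F,G)$. By (\ref{flux}),
\begin{equation}\label{het}
|\bar Pk-Pk|\le\beta .
\end{equation}
The functions $F(J\mid\cdot)$, and the indicators of subsets of $S_s$, are differences of two functions of this kind. For them (\ref{het}) holds with $2\beta$.

A \emph{rectangle} is a set of intervals $r\setminus l$ defined by restricting each of $l$ and $r$ to an order interval of cuts. Put
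\[
\zeta=c_0\{(\tau+\log N)/N+\beta\},
\]
with $c_0=c_0(p)$ large. With probability at least $1-e^{-\tau}$,
\begin{align}
&|\nu(Q)|\le\sqrt{\zeta P(Q)}+\zeta&&\text{for all cuts $s$ and rectangles }Q\subset S_s,\label{E1}\\
&|\nu F(J\mid\cdot)|\le\sqrt{\zeta F(J)}+\zeta&&\text{for all intervals }J,\label{E2}\\
&J\text{ contains an exact observation}&&\text{for all intervals $J$ with }F(J)>\zeta.\label{E3}
\end{align}
To see this, partition the line into $O(N)$ intervals, each a single point or of $F$-mass at most $1/N$. Partition the cuts in the same way for the laws of $l$ and of $r$ under $\bar P$. Every interval, and every rectangle, lies between two that are built from these cells and whose masses differ by $O(1/N)$. There are $O(N^4)$ such approximating sets. Bernstein's inequality for each of them, a union bound and (\ref{het}) give (\ref{E1}) and (\ref{E2}). Statement (\ref{E3}) follows by the same union bound, because an observation is exact and lies in $J$ with probability at least $pF(J)$.

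The rest of the proof of (ii) is deterministic on this event. We may assume $\zeta\le1$, since the left side of (ii) is $O(1)$.

\head{STEP 2. The nonlinear term.} Let $H=\widehat F$ be self-consistent, and let $D$ and $R$ be as in Lemma \ref{stab}. By (\ref{sc}),
\begin{equation}\label{split}
R(s)=\nu F(s\mid\cdot)+\Xi(s),\qquad\Xi(s)=\int_{S_s}\{H(s\mid C)-F(s\mid C)\}\,d\nu .
\end{equation}
Define
\[
\chi=\max\Big\{\zeta,\ \sup_J\big(\sqrt{H(J)}-\sqrt{F(J)}\big)^2\Big\}\le1 .
\]
For every interval $J$,
\begin{equation}\label{chi}
H(J)\le2F(J)+2\chi,\qquad F(J)\le2H(J)+2\chi,\qquad|D(J)|\le\sqrt{2\chi\,(F+H)(J)} .
\end{equation}
In this step and the next we prove that
\begin{equation}\label{Xi}
\sup_s|\Xi(s)|\lesssim(\log N)^4\sqrt{\chi\zeta}.
\end{equation}
Fix $s$. For $C=r\setminus l\in S_s$ put
\[
u=H(s\setminus l),\quad u_0=F(s\setminus l),\quad v=H(r\setminus s),\quad v_0=F(r\setminus s).
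\]
The first two are monotone functions of $l$, and the last two are monotone functions of $r$. Let $Q_\eta$ be the rectangle $\{C\in S_s:u_0\le\eta,\ v_0\le\eta\}$. By (\ref{flux}) and (\ref{E1}),
\begin{equation}\label{mass}
P(Q_\eta)\le2\eta,\qquad P_N(Q_\eta)\le5\eta\qquad(\eta\ge\zeta).
\end{equation}
We separate the two endpoints by writing
\[
\frac{u}{u+v}=\int_0^\infty k_t(u,v)\,\frac{dt}t,\qquad k_t(u,v)=\theta(tu)\,e^{-tv},\qquad\theta(z)=ze^{-z}.
\]
If $u+v\ge1/N$, restricting the integral to $[1/N,N^2]$ changes it by at most $1/N+e^{-N}$. If $F(C)>\zeta$, then $H(C)\ge1/N$ by (\ref{E3}) and (\ref{sc}), so this applies to both $(u,v)$ and $(u_0,v_0)$. The remaining intervals lie in $Q_\zeta$, and there the ratios and the truncated integrals are in $[0,1]$. Hence
\begin{equation}\label{lap}
|\Xi(s)|\lesssim\zeta+\int_{1/N}^{N^2}|\Xi_t|\,\frac{dt}t,\qquad\Xi_t=\int_{S_s}\{k_t(u,v)-k_t(u_0,v_0)\}\,d\nu .
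\end{equation}
It is now enough to show that $|\Xi_t|\lesssim(\log N)^3\sqrt{\chi\zeta}$ for $t\in[1/N,N^2]$.

\head{STEP 3. A bound at each scale.} Put $\eta=4t^{-1}\log N+2\chi$. If $u_0>\eta$, then (\ref{chi}) shows that $tu$ and $tu_0$ both exceed $2\log N$. The same holds for $v$ and $v_0$. Since $\theta(z)\le e^{-z/2}$, the part of $\Xi_t$ outside $Q_\eta$ is $O(1/N)$.

Each factor of $k_t$ has values in $[0,1]$ and is a unimodal function of one endpoint. It is therefore the average of the indicators of its upper level sets, which are order intervals. If $t>1/\chi$, then $\eta\lesssim\chi\log N$, and (\ref{E1}) and (\ref{mass}) give $|\Xi_t|\lesssim\sqrt{\chi\zeta\log N}$.

Suppose that $t\le1/\chi$, so that $t\eta\lesssim\log N$. Write
\[
k_t(u,v)-k_t(u_0,v_0)=\{\theta(tu)-\theta(tu_0)\}e^{-tv}+\theta(tu_0)\{e^{-tv}-e^{-tv_0}\}.
\]
We treat the first term. The second is handled identically, with $l$ and $r$ exchanged and $e^{-z}$ in place of $\theta$. After averaging over the level sets of $e^{-tv}$, it suffices to bound $\int_Qq\,d\nu$ for rectangles $Q\subset Q_\eta$, where
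\[
q(l)=\theta(tu)-\theta(tu_0)=t(u-u_0)\int_0^1\theta'\big(t\{au+(1-a)u_0\}\big)\,da .
\]
On $Q_\eta$ we have $u+u_0\le4\eta$ and $|u-u_0|\le\sqrt{8\chi\eta}$, by (\ref{chi}). Suppose that the values of $u+u_0$ at $l$ and $l'$ differ by at most $\varepsilon\le4\eta$. Then those of $u-u_0$ differ by at most $\sqrt{2\chi\varepsilon}$. Since $|\theta'|\le1$ and $|\theta''|\le2$,
\begin{equation}\label{hold}
|q(l)|\le t\sqrt{8\chi\eta},\qquad
|q(l)-q(l')|\le t\sqrt{2\chi\varepsilon}+2t^2\varepsilon\sqrt{8\chi\eta}\lesssim t(\log N)\sqrt{\chi\varepsilon}.
\end{equation}
Let $\varepsilon_i=4\eta2^{-i}$ for $0\le i\le i_*$, where $\zeta\le\varepsilon_{i_*}<2\zeta$. Then $i_*\lesssim\log N$. Partition $Q$ into at most $2^i$ rectangles, according to the dyadic subinterval of $[0,4\eta]$ of length $\varepsilon_i$ that contains $u+u_0$. On each rectangle let $q_i$ equal one of the values that $q$ takes there, and put $q_{-1}=0$. By (\ref{hold}), (\ref{E1}), (\ref{mass}) and the Cauchy--Schwarz inequality,
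\[
\Big|\int_Q(q_i-q_{i-1})\,d\nu\Big|\lesssim t(\log N)\sqrt{\chi\varepsilon_i}\,\big(\sqrt{2^i\zeta\eta}+2^i\zeta\big)\lesssim t\eta(\log N)\sqrt{\chi\zeta}.
\]
The last inequality uses $2^i=4\eta/\varepsilon_i$ and $\varepsilon_i\ge\zeta$. By (\ref{hold}) and (\ref{mass}), the same bound holds for $\int_Q|q-q_{i_*}|\,d(P_N+P)$. Summing over $i$ gives $|\Xi_t|\lesssim(\log N)^3\sqrt{\chi\zeta}$. In view of (\ref{lap}), this proves (\ref{Xi}).

\head{STEP 4. Closing the estimate.} By (\ref{E2}), (\ref{split}), (\ref{chi}) and (\ref{Xi}),
\[
|R(J)|\lesssim\sqrt{\zeta H(J)}+(\log N)^4\sqrt{\chi\zeta}\qquad\text{for all }J.
\]
By Lemma \ref{stab}, the same bound holds for $|D(J)|$. Put $d=|\sqrt{H(J)}-\sqrt{F(J)}|$, so that $|D(J)|\ge\max\{d\sqrt{H(J)},d^2\}$. If the first term of the bound is the larger one, then $d^2\lesssim\zeta$. Otherwise $d^2\lesssim(\log N)^4\sqrt{\chi\zeta}$. Thus $\chi\lesssim(\log N)^4\sqrt{\chi\zeta}$, and consequently
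\begin{equation}\label{closed}
\chi+\sup_s|\Xi(s)|\lesssim(\log N)^8\zeta .
\end{equation}

\head{STEP 5. Linearization.} For $C\in S_s$ let $M=\max\{F(C),H(C)\}$. Since
\[
uv_0-u_0v=(u-u_0)v_0-u_0(v-v_0)=(u-u_0)v-u(v-v_0),
\]
we have $|H(s\mid C)-F(s\mid C)|\le\max\{|u-u_0|,|v-v_0|\}/M$. With (\ref{chi}) this gives
\[
|H(s\mid C)-F(s\mid C)|\,|D(C)|\le4\chi .
\]
So replacing $H(s\mid C)$ by $F(s\mid C)$ in (\ref{id}) causes an error of at most $4\chi$.

For each value $z$ of $F$ on cuts, let $s_z$ be the smallest cut with $F(s_z)=z$, and put $\Phi(z)=D(s_z)$. This is a difference of monotone functions, so it is Borel. An $F$-null interval has $H$-mass at most $\chi$, so $|D(s)-\Phi(F(s))|\le\chi$ for all $s$. From (\ref{id}), (\ref{split}) and (\ref{closed}) we obtain, uniformly in $z$,
\begin{equation}\label{lin}
\T_F\Phi(z)=\nu F(s_z\mid\cdot)+O\big((\log N)^8\zeta\big).
\end{equation}

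Decompose $g$ into monotone parts and use their level sets. This gives $g(y)=\text{const}+\widetilde\rho\{s:y\in s\}$ for a signed measure $\widetilde\rho$ on cuts, of total variation at most one. By adding an atom at $\emptyset$ we make its total mass zero, and its total variation is then at most two. Let $\rho$ be its image under $s\mapsto F(s)$. Take $\mu$ from Lemma \ref{inv} for $\T_F$, and let $\widetilde\mu$ be the image of $\mu$ under $z\mapsto s_z$. Define
\[
\psi_g(y)=\int\{1_s(y)-F(s)\}\,d\widetilde\mu(s),\qquad\text{so that}\qquad\varphi_g(C)=\int\{F(s\mid C)-F(s)\}\,d\widetilde\mu(s).
\]
These functions are nonrandom, $\psi_g$ has total variation at most $2p^{-2}$, and $P\varphi_g=0$. By (\ref{dual}) and (\ref{lin}),
\[
\int g\,dD=\int\Phi\,d\rho+O(\chi)=\int\T_F\Phi\,d\mu+O(\chi)=P_N\varphi_g+O\big((\log N)^8\zeta\big).
\]
This proves (ii).

\head{STEP 6. The variance.} Let $\psi$ be bounded with $\int\psi\,dF=0$, and now put $\Phi(z)=\int_{s_z}\psi\,dF$. Apply (\ref{TH}) with $H=F$ and $dD=\psi\,dF$. It shows that $E[F(s\mid C)\psi(Y)]=\T_F\Phi(F(s))$ under $P$. By (\ref{dual}), $\Cov(\varphi_g(C),\psi(Y))=\Cov(g(Y),\psi(Y))$. The expression in braces in (\ref{bound}) therefore equals
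\[
\Var\varphi_g(C)-\Var\big(\varphi_g(C)-E[\psi(Y)\mid C]\big).
\]
It is maximal at $\psi=\psi_g$, and so $P\varphi_g^2=\sigma^2(F,G)$. Finally, (\ref{het}) applies to $F(s\mid\cdot)$ and, for $s\le s'$, to $F(s\mid\cdot)F(s'\mid\cdot)$. Hence the first two moments of $\varphi_g$ under $\bar P$ and under $P$ differ by $O(\beta)$. This proves (i).\hfill$\Box$

\subsection{Proof of Theorem \ref{gauss}}
From now on constants may depend on the constants defining $\mathcal M$. Write $\lambda=\lambda_n$, and note that $\lambda^\gamma=1/(n\lambda)$. Let $F^j$ and $G^j$ be the conditional means of $F_X$ and $G_X$ given $X\in B_j$, and put
\begin{equation}\label{vj}
v_j=\frac{\sigma^2(F^j,G^j)}{nP(X\in B_j)} .
\end{equation}
The numerator is at least $1/L$ by (D), and at most $4p^{-4}$ by Step 6 above. Thus $v_j\asymp1/(n\lambda)$.

By Bernstein's inequality, with probability $1-O(1/n)$ all bin counts satisfy
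\[
N_j=nP(X\in B_j)\big\{1+O\big(\sqrt{\log n/(n\lambda)}\big)\big\}.
\]
Condition on the bin to which each observation belongs. The bins are then independent, and Theorem \ref{rep} applies to each with $\beta=L\lambda^\gamma$ and $\tau=3\log n$. Also $|\int g\,dF^j-m(x)|\le L\lambda^\gamma$ for $x\in B_j$. With probability $1-O(1/n)$, for all $j$ and $x\in B_j$,
\[
T_j=m(x)+\Sigma_j/N_j+O(\lambda^\gamma\log^9n).
\]
Here $\Sigma_j$ is a sum of $N_j$ independent, centered, bounded variables, each of variance $\sigma^2(F^j,G^j)+O(\lambda^\gamma)$.

We use the following case of the theorem of Sakhanenko (1984). A sum $\Sigma$ of independent centered variables bounded by $B$ can be coupled with a centered normal variable $\Sigma'$ of the same variance so that
\[
E\exp(c_1|\Sigma-\Sigma'|/B)\le1+(\Var\Sigma)^{1/2}/B,
\]
where $c_1>0$ is universal. Apply it independently in each bin. With probability $1-O(1/n)$ we obtain $\Sigma_j=(\Var\Sigma_j)^{1/2}\xi_j+O(\log n)$ and $|\xi_j|\lesssim\sqrt{\log n}$ for all $j$. The $\xi_j$ are independent $N(0,1)$ conditionally, and hence unconditionally. Replacing $(\Var\Sigma_j)^{1/2}/N_j$ by $v_j^{1/2}$ adds an error of order $\log n/(n\lambda)$.\hfill$\Box$

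\subsection{Proof of Theorem \ref{main}}
Write $h=h_n$ and $c_j^2=n\lambda v_j\asymp1$. Constants may now also depend on $K$ and $\delta$. Define $V_0,V_1,V_2$ and $\mathcal L_n$ as in (\ref{V}) and (\ref{len}), with $v_j$ in place of $\widehat v_j$, and put
\[
Z_n(x)=V_0(x)^{-1/2}\sum_jw_j(x)v_j^{1/2}\xi_j .
\]
Steps 1--3 hold along an arbitrary sequence of laws in $\mathcal M$. By (\ref{range}), $\lambda/h$ is a negative power of $n$.

\head{STEP 1. The correlation of $Z_n$.} Define $\mathcal A:L^2(\R)\to\ell^2$ by $(\mathcal A\phi)_j=c_j(h/\lambda)^{1/2}\int_{B_j/h}\phi$. Then
\[
\big(w_j(ht)v_j^{1/2}\big)_j=(nh)^{-1/2}\mathcal AK(t-\cdot).
\]
The norm of $\mathcal A\phi$ is comparable to that of the projection of $\phi$ on the step functions of mesh $\lambda/h$. Hence $\|\mathcal A\phi\|_2\lesssim\|\phi\|_2$. Also $\|\mathcal A\phi\|_2\gtrsim\|\phi\|_2-o(1)$, uniformly over those translates of a compact subset of $L^2$ that are supported in $\bigcup_jB_j/h$.

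The map $t\mapsto K(t-\cdot)$ is differentiable in $L^2$, with a uniformly continuous derivative. Because $K$ has compact support, it is linearly independent of $K'$ and of each of its nontrivial translates. It follows that $V_0\asymp1/(nh)$. It also follows that the unit vector $\mathcal AK(t-\cdot)/\|\mathcal AK(t-\cdot)\|_2$ moves with speed bounded above and below, and that its derivative is uniformly equicontinuous. The length of its path over $0\le t\le1/h$ is $\mathcal L_n$, so $\mathcal L_n\asymp1/h$.

Parametrize $Z_n$ by arc length. For large $n$, its correlation at two points a distance $a$ apart has the following properties, uniformly in their location:
\begin{itemize}
\item[(a)] it is $1-\frac12a^2(1+o(1))$ as $a\to0$, uniformly in $n$;
\item[(b)] for each $\varepsilon>0$ it is eventually bounded away from $\pm1$ on $a\ge\varepsilon$;
\item[(c)] it vanishes when $a$ exceeds a constant.
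\end{itemize}

\head{STEP 2. The Gaussian maximum.} Define $u=u_n$ by $\mathcal L_ne^{-u^2/2}/\pi=2e^{-y}$. Fix a small $\eta>0$. By (a), there is a small $\varepsilon>0$ such that the correlation at distances $a\le2\varepsilon$ lies between $\cos((1+\eta)a)$ and $\cos((1-\eta)a)$. Divide the path into equal arcs of length between $\varepsilon/2$ and $\varepsilon$. Let $A_i$ be the event that $|Z_n|$ exceeds $u$ on the $i$th arc.

The stationary Gaussian process with correlation $\cos(bt)$ exceeds $u$ on an interval of length $a<\pi/b$ with probability
\[
P\{N(0,1)>u\}+\frac{ab}{2\pi}e^{-u^2/2};
\]
see Leadbetter et al.\ (1983, Section 7.4). If $Z_n$ exceeds $u$ and also falls below $-u$ on one short arc, then an increment of small variance exceeds $2u$. By Borell's inequality this has probability $o(e^{-u^2/2})$. Slepian's inequality now shows that on one arc, or on two adjacent arcs, of total length $a$,
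\[
P\{\sup|Z_n|>u\}=\{1+O(\eta)+o(1)\}\,a\,e^{-u^2/2}/\pi .
\]
Consequently $\sum_iP(A_i)=2e^{-y}+O(\eta)+o(1)$. By inclusion and exclusion, $\sum_iP(A_i\cap A_{i+1})=O(\eta)+o(1)$.

For nonadjacent arcs, the event $A_i\cap A_{i'}$ forces $|Z_n(x)\pm Z_n(x')|>2u$ for some $x$ and $x'$ in these arcs and some choice of sign. By (b) the variances of these sums are bounded away from $4$, and by (a) their expected suprema are bounded. Borell's inequality gives $P(A_i\cap A_{i'})=o(e^{-u^2/2})$ uniformly.

By (c), each $A_i$ is independent of the family of events outside a neighbourhood of bounded size. In this situation Theorem 1 of Arratia et al.\ (1989) gives
\[
\Big|P\Big(\bigcap_iA_i^c\Big)-e^{-\sum_iP(A_i)}\Big|\le\sum_{i\sim i'}P(A_i)P(A_{i'})+\sum_{i\sim i',\,i\ne i'}P(A_i\cap A_{i'}),
\]
where $i\sim i'$ means that $i'$ is in the neighbourhood of $i$. The right side is $O(\eta)+o(1)$. Letting $\eta\to0$, we conclude that
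\begin{equation}\label{gum}
P\Big\{\tfrac12\sup_{[0,1]}Z_n^2-\log\frac{\mathcal L_n}{2\pi}\le y\Big\}\longrightarrow\exp(-2e^{-y}).
\end{equation}

\head{STEP 3. Studentization.} By (C), $m$ is H\"older of order $\gamma$. Theorem \ref{gauss} therefore gives, uniformly in $j$,
\[
n\lambda\widehat v_j=\tfrac12(c_{j+1}\xi_{j+1}-c_j\xi_j)^2+O_P(\lambda^{\gamma/2}\log^{10}n).
\]
For $k=0,1,2$ write $nh^{1+k}\widehat V_k(x)=\sum_ja_{kj}(x)\,n\lambda\widehat v_j$. Since $K$ is Lipschitz, the coefficients $a_{kj}(x)$ are $O(\lambda/h)$, and $O(h/\lambda)$ of them are nonzero. Their Lipschitz constants in $x$ are polynomial in $n$. Apply Bernstein's inequality separately to even and odd $j$, on a polynomially fine grid of values of $x$. This shows that the Gaussian quadratic form differs from its mean by $O_P(\sqrt{\lambda\log n/h})$, uniformly in $x$.

That mean is $\sum_ja_{kj}(c_j^2+c_{j+1}^2)/2$. It differs from $nh^{1+k}V_k=\sum_ja_{kj}c_j^2$ by $O(\sum_j|a_{kj}-a_{k,j-1}|)$. Since $w_{j-1}(x)=w_j(x+\lambda)$, this last sum is $O(\lambda/h)$ for $k=0$. For $k=1,2$ it is $o(1)$, by the Cauchy--Schwarz inequality and the continuity of translation in $L^2$. Together with the bounds of Step 1, this gives, for some $b>0$,
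\[
\sup_{[0,1]}|\widehat V_0/V_0-1|=O_P(n^{-b}),\qquad\widehat{\mathcal L}_n/\mathcal L_n\to1\quad\text{in probability}.
\]
By Theorem \ref{gauss}, Taylor's formula, (D) and (E),
\[
\sup_{[0,1]}\big|\widehat m_n-m-V_0^{1/2}Z_n\big|=O_P(\lambda^\gamma\log^9n+h^\kappa).
\]
The two lower bounds on $\delta$ in (\ref{range}) make the right side smaller than $(nh)^{-1/2}$ by a power of $n$. Also $\sup|Z_n|=O_P(\sqrt{\log n})$ by (\ref{gum}). Hence $M_n^2=\sup Z_n^2+o_P(1)$. Since the sequence of laws was arbitrary, (\ref{gum}) proves (i).

\head{STEP 4. A fixed law.} For a pair $(F,G)$ define $\Gamma(s,s')=E[F(s\mid C)F(s'\mid C)]$ under $P_{F,G}$. Note that $\Gamma(s,\R)=F(s)$. By Steps 5 and 6 of Section 5.2, $\sigma^2(F,G)$ is the maximum of
\[
2\iint\{F(s\cap s')-F(s)F(s')\}\,d\widetilde\rho(s)\,d\widetilde\mu(s')-\iint\{\Gamma(s,s')-F(s)F(s')\}\,d\widetilde\mu(s)\,d\widetilde\mu(s')
\]
over signed measures $\widetilde\mu$ on cuts of total variation at most $2p^{-2}$. Here $\widetilde\rho$ depends only on $g$. Thus $\sigma^2(F,G)$ is a Lipschitz function of $\Gamma$ in the supremum norm.

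For $s\le s'$, with $0/0=0$,
\[
\Gamma(s,s')=F(s)-\int_{S_s}\frac{F(C\cap s)F(C\setminus s')}{F(C)}\,G(dC).
\]
This is affine in $G$. It is Lipschitz in $F$ for the norm $\|\cdot\|$, because the partial derivatives of $a_1a_3/(a_1+a_2+a_3)$ are bounded by one on the positive octant. Let $\Gamma_x$ correspond to $(F_x,G_x)$. Then the function corresponding to $(F^j,G^j)$ is $E[\Gamma_X\mid X\in B_j]+O(\lambda^\gamma)$.

By (C), the family $\{F_x:x\in I\}$ is totally bounded. So for each $\varepsilon>0$ there is a finite set of cuts such that every cut $s$ has a representative $s^*$ in it with $\sup_x|F_x(s)-F_x(s^*)|\le\varepsilon$. Replacing both arguments of $\Gamma_x$ by their representatives changes it by at most $2\varepsilon$. Apply Lebesgue's differentiation theorem to $f$ and to the countably many functions $x\mapsto\Gamma_x(s,s')$ that arise from $\varepsilon=1,\frac12,\frac13,\dots$. For almost every $x$ we obtain
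\[
\frac1a\int_{x-a}^{x+a}\big\{|f(t)-f(x)|+\|\Gamma_t-\Gamma_x\|_\infty\big\}\,dt\longrightarrow0\qquad(a\to0).
\]
Fix such an $x$ and put $\Omega(x)=\sigma^2(F_x,G_x)/f(x)$. By (B) and (\ref{vj}), the average of $|c_j^2-\Omega(x)|$ over the bins within any fixed multiple of $h$ from $x$ tends to zero. Since $\int KK'=0$, it follows that
\[
nhV_0(x)\to c_K\Omega(x),\qquad nh^2V_1(x)\to0,\qquad nh^3V_2(x)\to\Omega(x)\int(K')^2 .
\]
The first limit and Step 3 prove (iii).

The integrand of $h\mathcal L_n$ is bounded, by Step 1, and it tends almost everywhere to $\sqrt{2C_2}$. Hence $h\mathcal L_n\to\sqrt{2C_2}$, and
\[
\log\frac{\widehat{\mathcal L}_n}{2\pi}=\delta\log n+\tfrac12\log\frac{C_2}{2\pi^2}+o_P(1)=\tfrac12d_n^2+o_P(1).
\]
By (i), $\frac12(M_n^2-d_n^2)$ has the limit law $\exp(-2e^{-y})$. In particular $(M_n+d_n)/(2\sqrt{2\delta\log n})\to1$ in probability, and (ii) follows.\hfill$\Box$

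\section*{References}
\rf Al-Sharadqah, A., Mojirsheibani, M.: A simple approach to construct confidence bands for a regression function with incomplete data. arXiv:1812.03150 (2018)
\rf Arratia, R., Goldstein, L., Gordon, L.: Two moments suffice for Poisson approximations: the Chen--Stein method. Ann. Probab. 17, 9--25 (1989)
\rf Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071--1095 (1973)
\rf Brown, L.D., Cai, T.T., Zhou, H.H.: Robust nonparametric estimation via wavelet median regression. Ann. Statist. 36, 2055--2084 (2008)
\rf Cai, L., Gu, L., Wang, Q., Wang, S.: Simultaneous confidence bands for nonparametric regression with partially missing covariates. arXiv:2003.00117 (2020)
\rf Ch\'erief-Abdellatif, B.-E., N\"af, J.: Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449 (2026)
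\rf Dehghan, M.H., Duchesne, T.: A generalization of Turnbull's estimator for nonparametric estimation of the conditional survival function with interval-censored data. Lifetime Data Anal. 17, 234--255 (2011)
\rf Gasser, T., M\"uller, H.-G.: Kernel estimation of regression functions. In: Smoothing Techniques for Curve Estimation, pp. 23--68. Springer, Berlin (1979)
\rf Gill, R.D., van der Laan, M.J., Robins, J.M.: Coarsening at random: characterizations, conjectures, counter-examples. In: Proceedings of the First Seattle Symposium in Biostatistics, pp. 255--294. Springer, New York (1997)
\rf Glimm, J.: Solutions in the large for nonlinear hyperbolic systems of equations. Comm. Pure Appl. Math. 18, 697--715 (1965)
\rf Gu, M.G., Zhang, C.-H.: Asymptotic properties of self-consistent estimators based on doubly censored data. Ann. Statist. 21, 611--624 (1993)
\rf Heitjan, D.F., Rubin, D.B.: Ignorability and coarse data. Ann. Statist. 19, 2244--2253 (1991)
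\rf Huang, J.: Asymptotic properties of nonparametric estimation based on partly interval-censored data. Statist. Sinica 9, 501--519 (1999)
\rf Johnston, G.J.: Probabilities of maximal deviations for nonparametric regression function estimates. J. Multivariate Anal. 12, 402--414 (1982)
\rf Leadbetter, M.R., Lindgren, G., Rootz\'en, H.: Extremes and Related Properties of Random Sequences and Processes. Springer, New York (1983)
\rf Li, G., Van Keilegom, I.: Likelihood ratio confidence bands in nonparametric regression with censored data. Scand. J. Statist. 29, 547--562 (2002)
\rf Liero, H.: On the maximal deviation of the kernel regression function estimate. Series Statistics 13, 171--182 (1982)
\rf Maillot, B., Viallon, V.: Uniform limit laws of the logarithm for nonparametric estimators of the regression function in presence of censored data. arXiv:0709.2050 (2007)
\rf Major, P., Rejt\H{o}, L.: Strong embedding of the estimator of the distribution function under random censorship. Ann. Statist. 16, 1113--1132 (1988)
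\rf Rice, J.: Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215--1230 (1984)
\rf Robins, J.M., Ritov, Y.: Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med. 16, 285--319 (1997)
\rf Sakhanenko, A.I.: Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). Trudy Inst. Mat. 3, 4--49 (1984)
\rf Stone, C.J.: Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040--1053 (1982)
\rf Sun, J., Loader, C.R.: Simultaneous confidence bands for linear regression and smoothing. Ann. Statist. 22, 1328--1345 (1994)
\rf Turnbull, B.W.: The empirical distribution function with arbitrarily grouped, censored and truncated data. J. R. Stat. Soc. Ser. B 38, 290--295 (1976)
\rf van der Laan, M.J.: An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. Bernoulli 1, 335--341 (1995)
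\rf Zou, Y., Hu, H., Kremling, G., N\"af, J.: Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113 (2026)

\end{document}
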